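# ASYMPTOTIC NORMALITY AND THE EXACT EFFICIENCY BOUND FOR SINGLE-INDEX MIXED MODELS WITH ROUGH LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing limit theorems for the index of a longitudinal single-index model require a smooth link. We construct one estimator that is asymptotically normal for links of every order $s\in(1/4,1]$. Order one means a square-integrable derivative, and lower orders include nowhere differentiable functions such as fractional Brownian paths. The normalization is $n^{3/(4s+2)}$. For $s=1$ the limiting covariance is the semiparametric bound. For $s<1$ we find it in closed form and prove a lower bound with the same constant. The estimator uses no knowledge of $s$, the covariate law or the variance components. Its Wald regions have asymptotically exact coverage in these cases, and at least nominal coverage for every bounded measurable link that identifies the index.

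## 1 Introduction

Suppose that $n$ independent subjects are each observed on $m$ occasions, with $m$ fixed, and that
$$
Y_{ij}=g(X_{ij}^\top\beta_0)+\alpha_i+\varepsilon_{ij},\qquad i\le n,\ j\le m. \tag{1.1}
$$
The link $g$ and the unit vector $\beta_0\in\mathbb R^p$ are unknown. The vector $e_i=(\alpha_i+\varepsilon_{ij})_{j\le m}$ has mean zero and covariance $V=\sigma_\alpha^2\mathbf 1\mathbf 1^\top+\sigma_\varepsilon^2I$, with $\sigma_\varepsilon^2>0$. Pang and Xue (2010, Theorem 3) state a root-$n$ normal limit for an estimator of $\beta_0$ when $g$ has two bounded derivatives. We ask how far normal limit theory extends beyond such links, and what the best limiting covariance is.

For smooth links the problem is well understood. Lai, Wang and Lian (2012) and Chen, Li, Liang and Wang (2015) developed estimating equations for longitudinal index models. Ma, Liang and Tsai (2014) and Cai and Wang (2019) obtained efficient estimators; see Lin and Carroll (2006) for the underlying efficiency theory. For independent observations, efficiency is studied by Kuchibhotla and Patra (2020), Kuchibhotla, Patra and Sen (2023) and Xu, Jia, Chen and Chen (2026). All these papers treat smooth or convex links at the root-$n$ scale. Inverse regression (Li, 1991) needs no smoothness, but it imposes a linearity condition on the covariates and is generally inefficient.

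The closest work on rough signals concerns time delays. Hannan and Thomson (1973) and Knapp and Carter (1976) estimate a delay from the phase of a cross-spectrum, weighted according to the signal-to-noise ratio. Koike (2017) proves local asymptotic normality, at rate $n^{3/4}$, for the lag between two Brownian motions observed with noise on a regular grid. We borrow the phase idea. In (1.1), however, the signal is a fixed function of unknown roughness, the design is random with unknown law, and the errors are clustered.

Our contributions are as follows. First, we prove asymptotic normality for links of every order above $1/4$, with an explicit covariance. Second, we show that this covariance is optimal, including its constant. Third, we give confidence regions that attain this precision and remain valid with no smoothness of the link at all. Lastly, no consistent starting value is assumed. We know of no earlier normal limit with a sharp constant for an index with an unknown rough link. The price is that our conditions on the covariates are stronger than those of Pang and Xue.

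Section 2 defines the estimator and Section 3 states its properties. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Estimation method

### 2.1 Two families of estimating functions

Assume that the first component of $\beta_0$ is positive. Write $X_{ij}=(T_{ij},Z_{ij}^\top)^\top$ with $Z_{ij}\in\mathbb R^q$ and $q=p-1\ge1$. Put
$$
\beta(\theta)=(1,\theta^\top)^\top/\sqrt{1+|\theta|^2},\qquad U_{ij}(\theta)=T_{ij}+\theta^\top Z_{ij}.
$$
Let $\beta_0=\beta(\theta_0)$ and $U_{ij}=U_{ij}(\theta_0)$. We rescale the argument of $g$, so that $Y_{ij}=g(U_{ij})+e_{ij}$. A bound $R\ge|\theta_0|$, $R>0$, is taken as known. The data of subject $i$ are $O_i=(X_i,Y_i)$.

For a function $\phi$, write $\phi_h=h^{-1}\phi(\cdot/h)$ and $\mathcal F\phi(\zeta)=\int e^{-i\zeta u}\phi(u)\,du$. Set
$$
\lambda=\exp\{(\log n)^{1/4}\},\qquad \ell=\exp\{(\log n)^{1/2}\},\qquad \eta=n^{-1/2}\ell .
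$$
For $x\in\mathbb R^{mp}$, let $\Phi(x)=(x^\nu/\sqrt{\nu!})_\nu$ be the square-summable sequence of all monomials. With $\iota_j$ the $j$th unit vector of $\mathbb R^m$, define
$$
\Phi_{ij}=\iota_j\otimes\Phi(X_i),\qquad \Psi_{ij}=\Phi_{ij}\otimes(1,Y_i^\top)^\top,\qquad d_{jk}(\theta)=U_{1j}(\theta)-U_{2k}(\theta).
$$

Let $L$ be a smooth, even, compactly supported density. The *coarse* estimating function is
$$
H^0_\theta(O_1,O_2)=\sum_{j,k}(\Phi_{1j}-\Phi_{2k})(Y_{1j}-Y_{2k})\,L_\eta\{d_{jk}(\theta)\}. \tag{2.1}
$$
It uses the fact that observations with equal indices have equal means.

Next let $\kappa(\zeta)=\zeta^3e^{-\zeta^2}(\zeta^{2r}/\sqrt{(2r)!})_{r\ge0}$, and define the real, odd, sequence-valued Schwartz function $K$ by $\mathcal FK=-i\kappa$. Write $x\wedge y=x\otimes y-y\otimes x$. The *fine* estimating function at scale $h$ is
$$
H^h_\theta(O_1,O_2)=\sum_{j,k}(\Psi_{1j}\wedge\Psi_{2k})\otimes K_h\{d_{jk}(\theta)\}. \tag{2.2}
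$$
It uses the fact that, at $\theta_0$, the rapid oscillations of $g$ seen through different weights are in phase.

Both functions are symmetric in $(O_1,O_2)$ and take values in a Hilbert space. For either one, $M_n(\theta)$ denotes its average over all pairs in the sample being used, and $\dot M_n(\theta)$ denotes the derivative in $\theta$.

To measure roughness, fix an even Schwartz function $w$ with $1_{[-1,1]}\le\mathcal Fw\le1_{[-2,2]}$. Let $\hat E_h(\theta)$ be the average over pairs of
$$
\sum_{j,k}Y_{1j}Y_{2k}\,\mathcal K^h\{d_{jk}(\theta)\},\qquad
\mathcal F\mathcal K^h(\zeta)=\{h\zeta\,\mathcal Fw(h\zeta/\log n)\}^2 .
$$

### 2.2 Pilot estimator and choice of scale

This stage uses only the first $\lfloor n/\lambda\rfloor$ subjects.

A *search* from a point $\vartheta$, with radius $r$ and accuracy $\delta$, repeats the following while $r>\delta$. Move $\vartheta$ to a minimizer of $\|M_n\|$ among the points of $r\lambda^{-2}\mathbb Z^q$ within $2r$ of $\vartheta$, and then divide $r$ by $\lambda$.

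**Step 1.** Search with (2.1) from $0$, with radius $R$ and accuracy $n^{-1/2}$. Call the result $\tilde\theta$.

**Step 2.** Go through the scales $h=2^{-l}n^{-1/3}/\ell$, $l=0,1,\dots$, while $h\ge n^{-2/3}$. Let $\hat\varsigma_h$ be the least singular value of $\dot M_n(\tilde\theta)$ for (2.2). Accept $h$ if
$$
\hat E_h(\tilde\theta)\ge\frac1{nh}\qquad\text{and}\qquad h\hat\varsigma_h\ge\max\Big\{\frac1{nh},\ \frac{\hat E_h(\tilde\theta)}{\log^2n}\Big\}. \tag{2.3}
$$
If $h$ is accepted, update $\tilde\theta$ by a search with (2.2), with radius $hn^{-1/7}$ and accuracy $h^{3/2}$. Stop at the first rejection.

If no scale was accepted, select $H^0$ and put $(\varsigma,\delta)=(1,n^{-1/2})$. Otherwise select $H^h$ at the last accepted scale and put $(\varsigma,\delta)=(\hat\varsigma_h,h^{3/2})$.

### 2.3 Final estimator

This stage uses the remaining $n_1\sim n$ subjects. For a pair $I$ of these subjects, let $H_I$ be the selected function evaluated at $\tilde\theta$. Define
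$$
\hat\Omega=\binom{n_1}2^{-2}\sum_{I\cap I'\ne\emptyset}H_I\otimes H_{I'},\qquad \hat W=(\hat\Omega+\varsigma^2\delta^2/\lambda)^{-1}.
$$
With $M_n$ and $\dot M_n$ evaluated at $\tilde\theta$, put
$$
\hat\Sigma=(\dot M_n^*\hat W\dot M_n)^{-1},\qquad \hat\theta=\tilde\theta-\hat\Sigma\dot M_n^*\hat WM_n,\qquad\hat\beta=\beta(\hat\theta). \tag{2.4}
$$
If either operator being inverted is not positive definite, take $\hat\theta=\tilde\theta$ and $\hat\Sigma=I$.

**Remark 1.** Pairwise differencing is an established device for index models (Ahn, Ichimura, Powell and Ruud, 2018). The regularized weighting follows Carrasco and Florens (2000), and the use of grids follows Le Cam's discretization device. Keeping both the linear and the quadratic part of the variance is as in Cattaneo, Crump and Jansson (2014). For rough links the two parts have the same order.

## 3 Main Results

Let $f_j$ be the density of $U_{ij}$, and let $\bar f=\sum_jf_j$. Let $\Xi(u)$ be the conditional covariance of $Z_{ij}$ given $U_{ij}=u$ when the visit $j$ is drawn uniformly. Both are computed from the density in (C3). Write $T_i=(T_{ij})_j$ and $Z_i=(Z_{ij})_j$. Let $\mathcal J$ be a bounded open interval containing the supports of the $U_{ij}$. We use the following conditions.

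**(C1)** The $O_i$ are i.i.d., $E(e_i\mid X_i)=0$, $\operatorname{cov}(e_i\mid X_i)=V$, and $E(|e_i|^4\mid X_i)$ is bounded.

**(C2)** The covariates are bounded, and $g$ is measurable and bounded on $\mathcal J$.

**(C3)** At least one of the following holds, with $\nu$ a finite measure.

* **(a)** $(T_i,Z_i)$ has a density $f(t,z)$ with respect to $dt\,\nu(dz)$. Its derivatives in $t\in\mathbb R^m$ of orders zero to three are continuous in $t$ and uniformly bounded.
* **(b)** $g\in H^1(\mathcal J)$. With $\xi_i=(Z_i,T_{i2}-T_{i1},\dots,T_{im}-T_{i1})$, the pair $(T_{i1},\xi_i)$ has a bounded density $f(t,\xi)$ with respect to $dt\,\nu(d\xi)$. For some $\gamma\in(0,1]$, $\sup_\xi\|f(\cdot+t,\xi)-f(\cdot,\xi)\|_2\le C|t|^\gamma$. The densities of the $U_{ij}(\theta)$ are Lipschitz, uniformly for $\theta$ near $\theta_0$.

**(C4)** If $\theta\ne\theta_0$, there is no function $\psi$ with $g(U_{ij})=\psi\{U_{ij}(\theta)\}$ almost surely for all $j$.

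**(C5)** On some open interval $\mathcal U$, $\bar f$ is positive, $\Xi$ is positive definite, and $g$ is not almost everywhere constant.

**Remark 2.** Here $H^1$ denotes the absolutely continuous functions with square-integrable derivative. Condition (C3)(a) asks nothing of the link, and $Z$ may be discrete or constant over time. Condition (C3)(b) allows covariate densities with jumps. Conditions (C4) and (C5) concern identification. Under (C3)(a), both hold if $X_{i1}$ has a Lebesgue density that is positive on some ball and $g$ is not almost everywhere constant on any interval.

The first theorem needs no further assumption on the link.

**Theorem 1.** *Under (C1)–(C5), $n\hat\Sigma=O_P(1)$ and $\hat\beta-\beta_0=O_P(n^{-1/2})$. For every $x>0$,*
$$
\liminf_n\Pr\{(\hat\theta-\theta_0)^\top\hat\Sigma^{-1}(\hat\theta-\theta_0)\le x\}\ge\Pr(\chi^2_q\le x).
$$
*If $g\notin H^1_{\rm loc}(\mathcal U)$, then $n\hat\Sigma=o_P(1)$.*

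We say that $g$ has *order one* if $g\in H^1(\mathcal J)$. In that case define $\mathcal I_1$ by
$$
v^\top\mathcal I_1v=\inf_\psi E(b_\psi^\top V^{-1}b_\psi),\qquad b_\psi=\{g'(U_{1j})v^\top Z_{1j}-\psi(U_{1j})\}_{j\le m}.
$$
This is the usual efficient information under Gaussian errors.

For $s<1$, we say that $g$ has *order $s$ and intensity $A$* if $g$ is Hölder continuous of some positive exponent on $\mathcal J$, the function $A\ge0$ is bounded, and for some $\epsilon>0$
$$
\int_x^y\{g(u+t)-g(u)\}^2du=t^{2s}\int_x^yA(u)\,du+O(t^{2s+\epsilon}),\qquad t\downarrow0, \tag{3.1}
$$
uniformly over $[x,y+t]\subset\mathcal J$. This is a deterministic version of the quadratic variation property of Gladyshev (1961). Adding an $H^1$ function to $g$ changes neither $s$ nor $A$. For $1/4<s<1$ put
$$
\mathcal I_s=\frac{\{\Gamma(2s+1)\sin\pi s\}^{3/(2s+1)}}{(2s+1)\sin\frac{\pi(2-2s)}{2s+1}}\int\{\varpi A(u)\bar f(u)\}^{3/(2s+1)}\,\Xi(u)\,du, \tag{3.2}
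$$
where
$$
\varpi=(V^{-1})_{11}=\frac{\sigma_\varepsilon^2+(m-1)\sigma_\alpha^2}{\sigma_\varepsilon^2(\sigma_\varepsilon^2+m\sigma_\alpha^2)} .
$$
Let $J$ be the Jacobian of $\beta(\cdot)$ at $\theta_0$. Our main result is the following.

**Theorem 2.** *Assume (C1)–(C5), and let $g$ have order $s\in(1/4,1]$. If $s<1$, assume also (C3)(a) and $\int_{\mathcal U}A>0$. Then $\mathcal I_s$ is positive definite,*
$$
n^{3/(4s+2)}(\hat\beta-\beta_0)\xrightarrow{D}N(0,\ J\mathcal I_s^{-1}J^\top),
\qquad n^{3/(2s+1)}\hat\Sigma\xrightarrow{P}\mathcal I_s^{-1}.
$$

**Corollary 1.** *Under the conditions of Theorem 2, $(\hat\theta-\theta_0)^\top\hat\Sigma^{-1}(\hat\theta-\theta_0)\xrightarrow{D}\chi^2_q$.*

The image of the Wald ellipsoid under $\beta(\cdot)$ is therefore an asymptotically exact confidence region for $\beta_0$. It is formed without knowing the rate of convergence.

We now show that (3.2) cannot be improved. Put
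$$
\rho(\zeta)=\Gamma(2s+1)\sin(\pi s)\,|\zeta|^{-2s-1},\qquad\rho_1(\zeta)=\rho\big(\sqrt{1+\zeta^2}\big).
$$
Let $G$ be the continuous, centred, stationary Gaussian process whose covariance function has Fourier transform $\rho_1$. This is a Matérn process.

**Theorem 3.** *Let $1/4<s<1$. Let the covariates be bounded and satisfy (C3)(a), and let $e_i\sim N(0,V)$ be independent of them. Draw $\theta_0$ from a Lebesgue density on $\{|\theta|\le R\}$. Independently let $g=aG$, where $a$ is a bounded function with a bounded continuous derivative.*

*(i) Almost surely, $g$ has order $s$ and intensity $a^2$.*

*(ii) Suppose that $\mathcal I_s=\mathcal I_s(\theta_0)$ is almost surely nonsingular. Then, for all estimators $\check\theta_n$ and all $v\in\mathbb R^q$,*
$$
\lim_{M\to\infty}\liminf_n E\min\big[n^{3/(2s+1)}\{v^\top(\check\theta_n-\theta_0)\}^2,\ M\big]\ \ge\ E\,v^\top\mathcal I_s^{-1}v .
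$$

*(iii) If (C4), (C5) and $\int_{\mathcal U}a^2>0$ hold almost surely, then $\hat\theta$ attains equality.*

The competitors in (ii) may know $s$, $a$, $V$ and the covariate law.

**Remark 3.** Fractional Brownian motion with Hurst index $s$ is $G-G(0)$ plus an independent process with locally $H^1$ paths, since $\rho\ge\rho_1$ and $\int\zeta^2(\rho-\rho_1)<\infty$. Its paths therefore have order $s$ and intensity one. For a Brownian link the normalization is $n^{3/4}$, and
$$
\mathcal I_{1/2}=\tfrac12\int(\varpi\bar f)^{3/2}\,\Xi .
$$
Formally setting $\varpi\bar f=2$ and $\Xi=1/4$ on $[0,1]$ gives $1/(2\sqrt2)$. This is the limit of Koike's (2017) information as the correlation of his two Brownian motions tends to one.

**Remark 4.** For $s=1$ we compare with $\mathcal I_1^{-1}$ rather than with the covariance printed in Pang and Xue (2010, Theorem 3). Their matrix $B$ uses uncentred covariates. For $p=2$, translating all covariates orthogonally to $\beta_0$ drives that covariance to zero, although the estimation problem is unchanged.

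## 4 Concluding remarks

Normal limits, efficiency and Wald inference for the index all extend well beyond differentiable links. For a rough link, the variance components enter the bound only through $\varpi$, and they need not be estimated separately.

The results have limits. The covariates are bounded, and rough links require the smooth design in (C3)(a). The constant in (3.2) diverges as $s\downarrow1/4$. For $s\le1/4$, and for links that have no order, we prove only Theorem 1. The lower bound is for Gaussian errors and is an average over $(g,\theta_0)$, so it does not exclude better performance at special links. The tuning sequences were chosen to simplify the proofs, and we make no claim about finite samples.

## Appendix: Proofs

Write $x_n\lesssim y_n$ if $x_n\le\lambda^Cy_n$ for some $C$ and all large $n$. Call $x_n$ *negligible* if $\lambda^Cx_n\to0$ for every $C$, in probability when $x_n$ is random. Negative powers of $n$ and of $\ell$ are negligible, and every power of $\log n$ is $o(\lambda^{1/4})$. Put
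$$
\Delta=\theta-\theta_0,\qquad y_i=1+|Y_i|,\qquad \bar H(O_1)=E\{H(O_1,O_2)\mid O_1\}.
$$
After multiplying $g$ by a smooth cutoff and shrinking $\mathcal J$, we may assume that $g$ is bounded and compactly supported, and that $g\in H^1(\mathbb R)$ if it has order one. All the $U_{ij}(\theta)$ have uniformly bounded densities.

By Hoeffding's formula, the pair average of a symmetric $H$ over $k$ subjects has covariance
$$
\frac{4(k-2)}{k(k-1)}\operatorname{cov}\bar H+\frac2{k(k-1)}\operatorname{cov}H. \tag{A.1}
$$
For a linear map $D$ and a nonnegative operator $\Omega$, as $t\downarrow0$,
$$
v^\top D^*(\Omega+t)^{-1}Dv\ \uparrow\ I(v;D,\Omega):=\sup_c\{2\langle c,Dv\rangle-\langle c,\Omega c\rangle\}. \tag{A.2}
$$
Indeed, the left side is the same supremum with $\Omega+t$ in place of $\Omega$.

### A.1 Two general lemmas

**Lemma 1.** *Let $\delta<r\le n\delta$ and $\varsigma>0$ be nonrandom. Suppose that, for $|\Delta|\le3r$,*
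$$
\lambda^{-1/4}|\Delta|-\delta\le\|EM_n(\theta)\|/\varsigma\le\lambda^{1/4}|\Delta|+\delta,\qquad E\|M_n(\theta)-EM_n(\theta)\|^2\lesssim\varsigma^2\delta^2 .
$$
*Then there is a nonrandom set of $\lesssim1$ points, all at distance $\lesssim\delta$ from $\theta_0$, with the following property. With probability at least $1-1/\lambda$, every search started within $r$ of $\theta_0$ ends in this set.*

*Proof.* There are at most $\log n$ steps. At a step with radius $r'$, there are $O(\lambda^{2q})$ grid points within $3r'$ of $\theta_0$. By Chebyshev's inequality there is $C$ such that, with the stated probability, $\|M_n-EM_n\|\le\lambda^C\varsigma\delta$ at all these points.

If the current point is within $r'$ of $\theta_0$, compare the next point with the grid point nearest to $\theta_0$. Its error is at most $\sqrt q\,r'\lambda^{-3/2}+4\lambda^{C+1/4}\delta$. This is at most $r'/\lambda$ as long as $r'\ge\lambda^{C+2}\delta$. Once $r'$ is smaller, the remaining moves total at most $4r'$. Finally, the last grid has mesh at least $\delta\lambda^{-2}$. ∎

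**Lemma 2.** *In Section 2.3, regard $\tilde\theta,\varsigma,\delta$ and the selected function as nonrandom. Let $H=H_{\tilde\theta}/(\varsigma\delta)$, and let $\Omega_n$ be the covariance of its pair average. Suppose that there are linear maps $D_n$ and numbers $b\in[n^{-3/4},n^{-1/4}]$ such that:*

1. *the singular values of $D_n$ and their reciprocals are $\lesssim1$, and $|\tilde\theta-\theta_0|\lesssim\delta$;*
2. *$EH-D_n(\tilde\theta-\theta_0)/\delta$ and $\dot M_n/\varsigma-D_n$ are negligible;*
3. *$\|H\|\lesssim nb^{-1/2}y_1y_2\,\chi(X_1,X_2)$, where $\chi$ is symmetric, $0\le\chi\le C$ and $\sup_xE\chi(x,X_2)\le Cb$;*
4. *$\|\bar H(O_1)\|\le y_1\psi(X_1)$, where $E\psi^2\lesssim n$.*

*Put $\Sigma_n(t)=\{D_n^*(\Omega_n+t/\lambda)^{-1}D_n\}^{-1}$. Then $\hat\Sigma/\delta^2-\Sigma_n(1)$ is negligible. The sequence $\hat\Sigma^{-1/2}(\hat\theta-\theta_0)$ is tight, and each of its limit laws is $N(0,C_0)$ with $C_0\le I$. If $\Sigma_n(1)^{-1}\Sigma_n(1/2)\to I$, then $C_0=I$.*

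*Proof.* By condition 3 we may take $\psi\lesssim nb^{1/2}$. Write $H_{12}=H(O_1,O_2)$ and $\bar H_1=\bar H(O_1)$. Conditions 3 and 4, with (C1), give
$$
\begin{aligned}
&E\|\bar H_1\|^4\lesssim n^3b, && E\{E(\|H_{12}\|\|\bar H_1\|\mid O_2)\}^2\lesssim n^3b,\\
&E\|H_{12}\|^2\|\bar H_1\|^2\lesssim n^3, && E\{E(\|H_{12}\|\|H_{13}\|\mid O_2,O_3)\}^2\lesssim n^4b,\\
&E\|H_{12}\|^2\|H_{13}\|^2\lesssim n^4, && E\|H_{12}\|^4\lesssim n^4/b .
\end{aligned} \tag{A.3}
$$
The second bound uses $\{E(\chi_{12}\psi_1\mid X_2)\}^2\le Cb\,E(\chi_{12}\psi_1^2\mid X_2)$. The fourth uses that $E(\chi_{12}\chi_{13}\mid X_2,X_3)$ is at most $Cb$ and has mean at most $Cb^2$.

*The covariance estimator.* The operator $\hat\Omega/(\varsigma\delta)^2$ has mean $\Omega_n+O(\|EH\|^2/n)$. It equals $O(n^{-2})$ times the U-statistic with kernel $H_{12}\otimes H_{12}$, plus $O(n^{-1})$ times the U-statistic with kernel $H_{12}\otimes H_{13}$. By Hoeffding's decomposition and (A.3), its variance in Hilbert–Schmidt norm is $\lesssim b+(nb)^{-1}$. So it differs negligibly from $\Omega_n$.

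By (A.1), $\|\Omega_n\|\lesssim1$. Hence all the operators being inverted, and their inverses, have norm $\lesssim1$ after normalization. The claim on $\hat\Sigma$ follows.

Put $\Lambda=\Sigma_n(1)D_n^*(\Omega_n+1/\lambda)^{-1}$. Since $\Lambda D_n=I$, we have, up to a negligible term,
$$
(\hat\theta-\theta_0)/\delta=-\Lambda\{M_n/(\varsigma\delta)-EH\}. \tag{A.4}
$$
The right side has covariance $\Lambda\Omega_n\Lambda^*=\Sigma_n(1)-\Lambda\Lambda^*/\lambda$. The Gauss–Markov inequality gives $\Lambda\{\Omega_n+1/(2\lambda)\}\Lambda^*\ge\Sigma_n(1/2)$. Therefore
$$
2\Sigma_n(1/2)-\Sigma_n(1)\le\Lambda\Omega_n\Lambda^*\le\Sigma_n(1). \tag{A.5}
$$

*Normality.* We use the martingale argument of Hall (1984). Let $H^\circ_{12}=H_{12}-\bar H_1-\bar H_2+EH$. It satisfies condition 3 with $\chi+b$ in place of $\chi$, so (A.3) also holds for $H^\circ$ and $\bar H-EH$. The expression in braces in (A.4) is the sum over $i$ of the martingale differences
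$$
\frac2{n_1}(\bar H_i-EH)+\binom{n_1}2^{-1}\sum_{l<i}H^\circ_{il}.
$$
Apply the functional $v^\top\Sigma_n(1)^{-1/2}\Lambda$, whose norm is $\lesssim1$. By the first, fifth and sixth bounds in (A.3), the fourth moments sum to $\lesssim b+n^{-1}$. By the second, fourth and fifth, the sum of the conditional variances has variance $\lesssim b+n^{-1}$.

A martingale array is asymptotically normal if its summed fourth moments vanish and its summed conditional variances converge in probability to a constant (Hall and Heyde, 1980, Corollary 3.1). Apply this along subsequences on which the standardized covariance converges, and use (A.5). ∎

### A.2 The coarse estimating function

Under either part of (C3), $(U_{ij},\xi_i)$ has a bounded density with respect to Lebesgue measure times a finite measure. Write it as $Q(u,\omega)$, where $\omega=(j,\xi)$. Let $z=z(\omega)$ be the corresponding value of $Z_{ij}$. Let $\int d\omega$ denote summation over $j$ and integration over $\xi$, so that $\bar f=\int Q\,d\omega$.

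Express $\Phi_{ij}$ as a function of $(u,\omega)$. Put $P=\Phi_{ij}Q$, $\bar P=\int P\,d\omega$, and
$$
\bar H^*=\sum_je_{1j}\{\Phi_{1j}\bar f(U_{1j})-\bar P(U_{1j})\},\qquad\Omega=4E(\bar H^*\otimes\bar H^*).
$$
Take $\gamma=1$ under (C3)(a).

**Lemma 3.** *There is an injective linear map $D$ with the following properties.*

*(i) For $|\Delta|\le3R$ and large $n$,*
$$
EH^0_\theta=D\Delta+O(|\Delta|^{1+\gamma}+\eta^{1+\gamma}),\qquad \|EH_\theta^0\|\ge c|\Delta|-C\eta^{1+\gamma}.
$$
*For $|\Delta|\le\eta$, $E\dot H^0_\theta=D+O(\eta^\gamma)$.*

*(ii) If $|\Delta|\lesssim n^{-1/2}$, then $E\|\bar H^0_\theta-\bar H^*\|^2\to0$. This quantity is negligible if $g$ has order one.*

*(iii) If $g$ has order one, then $I(v;D,\Omega)=v^\top\mathcal I_1v$. If $g\notin H^1_{\rm loc}(\mathcal U)$, then $I(v;D,\Omega)=\infty$ for all $v\ne0$.*

*Proof. Expansion.* Define
$$
\phi(t)=\int\{g(u)-g(u+t)\}P(u,\omega_1)Q(u+t,\omega_2)\,du .
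$$
Then
$$
EH^0_\theta=2\iint(L_\eta*\phi)\{\Delta^\top(z_1-z_2)\}\,d\omega_1d\omega_2 . \tag{A.6}
$$
Suppressing $\omega_1$ and $\omega_2$, a change of variable gives
$$
\phi(t)=\int g(u)\{P(u)Q(u+t)-P(u-t)Q(u)\}\,du .
$$
So $\phi$ is Hölder continuous, uniformly in $\omega_1,\omega_2$. Under (a), Taylor's formula gives $\phi(t)=t\int g\,(PQ)'+O(t^2)$. Under (b), the Cauchy–Schwarz inequality gives
$$
\phi(t)=-t\int_0^1\!\!\int g'(u)P(u-xt)Q(u+t-xt)\,du\,dx=-t\int g'PQ+O(|t|^{1+\gamma}).
$$
Insert these in (A.6) and in its derivative, differentiating $L_\eta$. This proves both expansions in (i), with
$$
Dv=-2\iint\langle g',PQ\rangle\,v^\top(z_1-z_2)\,d\omega_1d\omega_2, \tag{A.7}
$$
where $g'$ is the distributional derivative.

*Injectivity and (iii).* For a vector $c$, put $a_j(X_1)=\langle c,\Phi_{1j}\rangle$. These functions include all polynomials, so they are dense in $C^1$ on any cube. Let $\Pi$ be the orthogonal projection of $L^2(X_1)^m$ onto the subspace $\mathcal N=\{(\psi(U_{1j}))_j\}$. Then
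$$
\langle c,\bar H^*\rangle=e_1^\top\mathcal Ta,\qquad(\mathcal Ta)_j=\bar f(U_{1j})(a-\Pi a)_j .
$$
Suppose that $v\ne0$ and $I(v;D,\Omega)<\infty$. Then $|\langle c,Dv\rangle|\le C_1\|a\|_{L^2}$ for all $c$, and we may take $C_1=0$ if $Dv=0$. Approximating $a_j=\psi(U_{1j})v^\top Z_{1j}$ in (A.7) gives
$$
|\langle g',\psi\,\bar f^2v^\top\Xi v\rangle|\le CC_1\|\psi\|_2,\qquad\psi\in C^1_c(\mathcal U).
$$
The factor $\bar f^2v^\top\Xi v$ is positive on $\mathcal U$, and it is $C^1$ under (a). Hence $g'\in L^2_{\rm loc}(\mathcal U)$, which proves the second part of (iii). If $C_1=0$, then $g'=0$ on $\mathcal U$, contrary to (C5). So $D$ is injective.

If $g$ has order one, (A.7) reads $\langle c,Dv\rangle=-2E(b_0^\top\mathcal Ta)$, where $b_0=\{g'(U_{1j})v^\top Z_{1j}\}_j$. Multiplication by $\bar f(U_{1j})$ is bounded, injective and self-adjoint, and it commutes with $\Pi$. So the vectors $\mathcal Ta$ are dense in $\mathcal N^\perp$. By the projection theorem,
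$$
I(v;D,\Omega)=\sup_{b\in\mathcal N^\perp}E(2b^\top b_0-b^\top Vb)=v^\top\mathcal I_1v .
$$

*The lower bound in (i).* Near $\theta_0$ it follows from injectivity. By (A.6), $EH^0_\theta$ converges uniformly to the continuous function
$$
2\sum_jE\big[\Phi_{1j}\,\bar f_\theta\{U_{1j}(\theta)\}\,\big(g(U_{1j})-g_\theta\{U_{1j}(\theta)\}\big)\big].
$$
Here $\bar f_\theta$ is the sum of the densities of the $U_{1j}(\theta)$, and $g_\theta$ is the pooled regression of $Y_{1j}$ on $U_{1j}(\theta)$. By density of the polynomials and (C4), this function vanishes only at $\theta_0$. Compactness completes the argument.

*Part (ii).* We have $\|\bar H^0_\theta-\bar H^0_{\theta_0}\|\le Cy_1|\Delta|/\eta$, and $|\Delta|/\eta$ is negligible. Also
$$
\bar H^0_{\theta_0}=\sum_j\int\{\Phi_{1j}\bar f(u)-\bar P(u)\}\{Y_{1j}-g(u)\}L_\eta(U_{1j}-u)\,du .
$$
The mollifications of $\bar f,\bar P,g\bar f$ and $g\bar P$ converge in $L^2$. The error is $O(\eta^\gamma)$ when $g\in H^1$. ∎

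### A.3 The fine estimating function

Let $h$ be one of the scales in Step 2. For a scalar or Hilbert-valued function $F$, put
$$
N(F)=h\,\|(w_{h/\log n})'*F\|_2,\qquad\mathcal E=\max\{N(g\bar f)^2,(nh)^{-1}\}.
$$
Then $\mathcal E\ge\ell^3h^2$. Let $D_h=E\dot H^h_{\theta_0}$.

**Lemma 4.** *Assume (C1), (C2) and (C3)(a). The following hold uniformly over the scales and over $|\Delta|\le3hn^{-1/7}$.*

*(i) $h\|D_h\|\le C\mathcal E$, and*
$$
h\|E\dot H^h_\theta-D_h\|+|E\hat E_h(\theta)-N(g\bar f)^2|\le Cn^{-1/8}\mathcal E .
$$

*(ii) $\|EH^h_{\theta_0}\|/(\mathcal Eh^{1/2})$ is negligible.*

*(iii) For $H=H^h_\theta$ and for $H=h\dot H_\theta^h$, we have $\|\bar H\|\le y_1\psi(X_1)$ with $E\psi^2\le C\mathcal E$, and $E\|H\|^2\le C/h$.*

*(iv) On either subsample, $M_n$, $h\dot M_n$ and $\hat E_h$ have variance $\lesssim\mathcal E^2h$.*

*Proof.* Let $\varphi=h(w_{h/\log n})'*g$, so that $\|\varphi\|_2\le C\log n$. The integral $\int|t|\,|(w_b)'(t)|\,dt$ does not depend on $b$. Young's inequality therefore gives, for Lipschitz $B$,
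$$
N(gB)=\|B\varphi\|_2+O(h\operatorname{Lip}B). \tag{A.8}
$$
In particular $\|\bar f\varphi\|_2\le C\mathcal E^{1/2}$.

Let $F_\theta$ be the Lebesgue density of the vector measure $\sum_jE[\Psi_{1j}1\{U_{1j}(\theta)\in du\}]$. Given $Z_1$, the term $g(U_{1k})$ does not depend on $T_{1j}$ when $k\ne j$. Hence
$$
F_{\theta_0}=gB+B_0, \tag{A.9}
$$
where $B$ comes from the coefficient of $Y_{1j}$ in $\Psi_{1j}$. The functions $B$ and $B_0$ are $C^3$ with compact support, and $\|B\|\le C\bar f$. By (A.8), $N(F_{\theta_0})\le C\mathcal E^{1/2}$.

Let $F^{(r)}$ be defined like $F_{\theta_0}$, with the extra factor $(\Delta^\top Z_{1j})^r$. The same argument gives $N(F^{(r)})\le C(C|\Delta|)^r\mathcal E^{1/2}$. Now
$$
\mathcal FF_\theta(\zeta)=\sum_{r\ge0}\frac{(-i\zeta)^r}{r!}\mathcal FF^{(r)}(\zeta),
$$
and $N$ involves only frequencies $|\zeta|\le2\log n/h$. Consequently
$$
N(F_\theta)\le C\mathcal E^{1/2},\qquad N(F_\theta-F_{\theta_0})\le n^{-1/8}\mathcal E^{1/2}. \tag{A.10}
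$$
These bounds also hold with $\Psi_{1j}$ replaced by $\Psi_{1j}\otimes Z_{1j}$ or by $Y_{1j}$. In the last case $F_{\theta_0}=g\bar f$ and $E\hat E_h(\theta)=N(F_\theta)^2$.

Let $k$ be any of $K$, $K'$ and $tK(t)$. Then $\|\mathcal Fk(\zeta)\|\le C\zeta^2e^{-c\zeta^2}$. For $F_1,F_2$ bounded in $L^2$, Plancherel's identity gives
$$
\begin{aligned}
\Big\|\iint F_1(u_1)\otimes F_2(u_2)\otimes k_h(u_1-u_2)\,du_1du_2\Big\|&\le CN(F_1)N(F_2)+O(n^{-10}),\\
\|F_1*k_h\|_2&\le CN(F_1)+O(n^{-10}).
\end{aligned} \tag{A.11}
$$
The means of $H^h_\theta$ and $h\dot H^h_\theta$ are integrals of the first kind. Their conditional means are bounded by $Cy_1$ times convolutions of the second kind, evaluated at the $U_{1j}(\theta)$. Thus (A.10) and (A.11) give (i) and the first bound in (iii). The second bound in (iii) follows from the bounded densities.

By (A.1), the variances of $M_n$ and $h\dot M_n$ are $\lesssim\mathcal E/n+1/(n^2h)\le2\mathcal E^2h$. The same holds for $\hat E_h$, because $\|\mathcal K^h*F\|_2\le2N(F)\log n$ and $\|\mathcal K^h\|_2^2\lesssim1/h$. This proves (iv).

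For (ii), note that the moments of $K$ of orders $0,1,2$ vanish. So the terms involving $B_0$ contribute $O(h^3)$. Taylor expansion about the midpoint of $u_1$ and $u_2$ gives
$$
B(u_1)\wedge B(u_2)=\frac{u_1-u_2}2\{B'(u_1)\wedge B(u_2)+B'(u_2)\wedge B(u_1)\}+O(|u_1-u_2|^3).
$$
By (A.11) with $k=tK(t)$,
$$
\|EH^h_{\theta_0}\|\le ChN(gB')N(gB)+Ch^3 .
$$
A nonnegative function with bounded second derivative satisfies $|f'|\le Cf^{1/2}$. Applying this to the covariate density and using the Cauchy–Schwarz inequality gives $\|B'\|\le C\bar f^{1/2}$. Hence
$$
\|B'\varphi\|_2^2\le C\|\bar f\varphi\|_2\|\varphi\|_2\lesssim\mathcal E^{1/2}.
$$
By (A.8), $\|EH^h_{\theta_0}\|\lesssim h\mathcal E^{3/4}+h^3$. After division by $\mathcal Eh^{1/2}$, this is $\lesssim\ell^{-3/4}$. ∎

### A.4 Proof of Theorem 1

The function $H^0_\theta$ satisfies $\|\bar H^0_\theta\|\le Cy_1$ and $E\|H^0_\theta\|^2\le C/\eta$, and so does $\eta\dot H^0_\theta$. By (A.1) and Lemma 3(i), Lemma 1 applies to Step 1 with $(\varsigma,\delta)=(1,n^{-1/2})$.

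*Step 2 when $g$ has order one.* This case includes (C3)(b). Define $F_\theta$ with $Y_{1j}$ in place of $\Psi_{1j}$. Then $\|F_\theta-g\bar f_\theta\|_2\le C|\Delta|$, and $g\bar f_\theta$ is bounded in $H^1$. At the first scale, and at each point of the set given by Lemma 1, it follows that
$$
E\hat E_h=N(F_\theta)^2\le Ch^2=C\ell^{-3}/(nh).
$$
As in Lemma 4(iv), the variance is $\lesssim h/(nh)^2$. So the first scale is rejected with probability tending to one.

*Step 2 under (C3)(a).* Call a scale *good* if the least singular value of $hD_h$ is at least $\mathcal E/(2\log^2n)$. This property is nonrandom. By Lemma 4, Lemma 1 applies at each good scale, with $\varsigma=\mathcal E/h$ and $\delta=h^{3/2}$. Its output set lies within the search radius of the next scale. The output set of Step 1 lies within the radius of the first scale.

There are $O(\log n)$ scales. By Lemma 4 and Chebyshev's inequality, there is an event of probability tending to one on which the conclusion of Lemma 1 holds for all these searches and
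$$
|\hat E_h-N(g\bar f)^2|+h\|\dot M_n-D_h\|\le n^{-1/9}\mathcal E \tag{A.12}
$$
at every point of the preceding output set. On this event, (2.3) and induction show the following. Every accepted scale is good, it satisfies $\mathcal E/(2\log^2n)\le h\hat\varsigma_h\le C\mathcal E$, and its search ends with $|\tilde\theta-\theta_0|\lesssim h^{3/2}$.

*The final step.* Condition on the first subsample.

If $H^0$ is selected, Lemma 2 applies with $D_n=D$ and $b=\eta$. Its condition 2 follows from Lemma 3(i), since $\sqrt n\,\eta^{1+\gamma}$ and $1/(\sqrt n\,\eta)$ are negligible.

If $H^h$ is selected, Lemma 2 applies with $D_n=D_h/\varsigma$ and $b=h$. This follows from Lemma 4 and $\varsigma\ge1/(nh^2)$.

In both cases we take $\chi=\sum_{j,k}\{1+|d_{jk}(\tilde\theta)|/b\}^{-2}$. Lemma 2 holds along every sequence of first-stage outcomes in the above events, so its conclusions hold uniformly over them. This proves the coverage statement and the tightness of $\hat\Sigma^{-1/2}(\hat\theta-\theta_0)$.

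If $H^h$ is selected, then $n\|\hat\Sigma\|\lesssim nh^3\le\ell^{-3}$ with probability tending to one. If $H^0$ is selected, then $\Omega_n\to\Omega$ by Lemma 3(ii). Since $D$ is injective, $\Sigma_n(1)$ is then bounded. Thus $n\hat\Sigma=O_P(1)$, and root-$n$ consistency follows.

Finally, let $g\notin H^1_{\rm loc}(\mathcal U)$ and suppose that $H^0$ is selected. For unit vectors $v_n\to v$, fixing $c$ in the supremum in (A.2) shows that
$$
\liminf v_n^\top\Sigma_n(1)^{-1}v_n\ge I(v;D,\Omega)=\infty .
$$
Hence $\Sigma_n(1)\to0$. ∎

### A.5 The limiting information

**Lemma 5.** *Assume the conditions of Theorem 2 with $s<1$, and write $H=H^h_{\theta_0}$. There are fixed operators $D^\circ,\Omega^{(1)},\Omega^{(2)}$ such that, with errors $O(h^\epsilon)$ for some $\epsilon>0$,*
$$
h^{1-2s}D_h\to D^\circ,\qquad h^{-2s}E(\bar H\otimes\bar H)\to\Omega^{(1)},\qquad hE(H\otimes H)\to\Omega^{(2)}.
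$$
*Also $N(g\bar f)^2\sim c_1h^{2s}(\log n)^{2-2s}$ with $c_1>0$. For every $\tau>0$,*
$$
I(v;\ \tau D^\circ,\ 4\tau\Omega^{(1)}+2\Omega^{(2)})=\tau^{3/(2s+1)}\,v^\top\mathcal I_sv . \tag{A.13}
$$

*Proof.* The exponent $\epsilon$ may decrease from line to line. All weights $W$ below may be Hilbert-valued and have compact support in $\mathcal J$ or $\mathcal J^2$.

*Quadratic forms in $g$.* Let $W$ be Hölder continuous. Approximate it by a step function on intervals of length $|t|^{\epsilon/2}$ and apply (3.1) on each interval. After a translation, this gives
$$
\int W(u)\{g(u+t_1)-g(u+t_2)\}^2du=|t_1-t_2|^{2s}\int WA+O\{(|t_1|+|t_2|)^{2s+\epsilon}\}. \tag{A.14}
$$
When $|t_1|+|t_2|$ is not small, the bound is trivial. We combine (A.14) with the identities
$$
xy=\tfrac12\{x^2+y^2-(x-y)^2\},\qquad |t|^{2s}=\pi^{-1}\int(1-\cos t\zeta)\rho(\zeta)\,d\zeta .
$$
Since $\int K=0$, we obtain
$$
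\int W\otimes(K_h*g)^{\otimes2}\,du=\frac{h^{2s}}{2\pi}\iint A\rho\;W\otimes\kappa^{\otimes2}\,du\,d\zeta+O(h^{2s+\epsilon}). \tag{A.15}
$$
Similarly, for $W(u_1,u_2)$ of class $C^2$ and an even Schwartz function $k$ with $\int k=0$,
$$
\iint g(u_1)g(u_2)\,W\otimes k_h(u_1-u_2)\,du_1du_2=\frac{h^{2s}}{2\pi}\iint A\rho\;W(u,u)\otimes\mathcal Fk\,du\,d\zeta+O(h^{2s+\epsilon}). \tag{A.16}
$$
In (A.16), the terms $g(u_1)^2$ and $g(u_2)^2$ contribute $O(h^2)$. Moving $W$ to the diagonal costs $O(h^{2s+1})$.

Taking $W=\bar f(u_1)\bar f(u_2)$ and $k=-(w*w)''$ at scale $h/\log n$ gives the claim on $N(g\bar f)$.

*The three limits.* Let $B^v$ be defined like $B$ in (A.9), with the extra factor $v^\top Z_{1j}$. In $hD_hv$, the terms without both factors $g(u_1)$ and $g(u_2)$ are $O(h^3)$. So (A.16) with $k=K'$ gives the first limit, with
$$
D^\circ v=\frac1{2\pi}\iint2A\rho\,\zeta\,(B^v\wedge B)\otimes\kappa\;du\,d\zeta .
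$$

Next,
$$
\bar H=\sum_j\{\Psi_{1j}\wedge B(U_{1j})\}\otimes(K_h*g)(U_{1j})+O(hy_1).
$$
In $E(\bar H\otimes\bar H)$, the weights are polynomials in values of $g$ with smooth coefficients, and hence are Hölder continuous. The terms with equal visits are given by (A.15).

A term with distinct visits has the form
$$
\iint W(u_1,u_2)\otimes(K_h*g)(u_1)\otimes(K_h*g)(u_2)\,du_1du_2 .
$$
Write $K=k'$, where $\int k=0$. By (A.14), both $K_h*g$ and $k_h*g$ have local $L^2$ norm $O(h^s)$. Also $K_h*g=h(k_h*g)'$. Mollify $W$ at scale $h^{1/2}$ and integrate by parts. This shows that the term is $O(h^{2s+\epsilon})$, and proves the second limit.

In $E(H\otimes H)$, products from distinct pairs of visits are $O(1)$, because two distinct $d_{jk}(\theta_0)$ have a bounded joint density. In the remaining terms substitute $u_2=u_1-ht$. Hölder continuity of the weights and Plancherel's identity give the third limit.

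*The upper bound in (A.13).* Let $\mathcal H_u$ be the Hilbert space of functions $\phi=(\phi_j(O_1))_j$ with inner product
$$
\langle\phi,\psi\rangle_u=\sum_jE(\phi_j\psi_j\mid U_{1j}=u)f_j(u).
$$
Put $r_j=(V^{-1}e_1)_j$ and $r^v_j=v^\top Z_{1j}\,r_j$. We have $E(r_j\mid X_1)=0$ and $E(Y_{1k}r_j\mid X_1)=1\{j=k\}$. Therefore $B(u)=\langle\Psi,r\rangle_u$ and $B^v(u)=\langle\Psi,r^v\rangle_u$. Moreover $\|r\|_u^2=\varpi\bar f$, and the component of $r^v$ orthogonal to $r$ has squared norm $\varpi\bar f\,v^\top\Xi v$.

For a vector $c$, let $S(u,\zeta)$ be the antisymmetric operator on $\mathcal H_u$ with kernel $2\langle c,(\Psi_{1j}\wedge\Psi_{2k})\otimes\kappa(\zeta)\rangle$. Put $x=\tau A(u)\rho(\zeta)$. By the three limits, the quantity maximized in (A.13) is
$$
\frac1{2\pi}\iint\Big\{2x\zeta\langle r^v,Sr\rangle_u-x\|Sr\|_u^2-\tfrac12\|S\|^2_{\rm HS}\Big\}\,du\,d\zeta . \tag{A.17}
$$
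Antisymmetry gives $Sr\perp r$ and $\frac12\|S\|_{\rm HS}^2\ge\|Sr\|^2/\|r\|^2$. So the integrand is at most
$$
\zeta^2\,\frac{(x\varpi\bar f)^2}{1+x\varpi\bar f}\;v^\top\Xi v, \tag{A.18}
$$
with equality at
$$
S^*=\frac{x\zeta}{1+x\varpi\bar f}\;r^v\wedge r .
$$
Rescale $\zeta$ and use
$$
\int_0^\infty\frac{t^{1-2s}}{1+t^{2s+1}}\,dt=\frac{\pi}{(2s+1)\sin\frac{\pi(2-2s)}{2s+1}},\qquad \tfrac14<s<1 .
$$
This shows that $(2\pi)^{-1}$ times the integral of (A.18) equals $\tau^{3/(2s+1)}v^\top\mathcal I_sv$.

*Attainment.* Restricting $S^*$ to $1/M\le|\zeta|\le M$ loses arbitrarily little when $M$ is large. Since $\int\zeta^2\rho^2/(1+\rho)<\infty$, the functional (A.17) is continuous for the squared norm $\iint(1+\rho)\|S\|_{\rm HS}^2$. In this norm the restricted $S^*$ is a limit of finite sums of terms
$$
\psi_2(\zeta)\,\{\psi_1(u)r^v\}\wedge r,
$$
where $\psi_1$ is bounded and $\psi_2$ is odd.

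The coordinates of $\kappa$ span a dense subspace of the odd functions in $L^2\{(1+\rho)d\zeta\}$. Indeed, if an odd $\psi$ is orthogonal to them, then $\psi\zeta^3e^{-\zeta^2}(1+\rho)$ has exponential moments and all its moments vanish.

The functions $\psi_1(U_{1j})r_j^v$ and $r_j$ are affine in $Y_1$, with bounded coefficients depending on $X_1$. They are therefore $L^2$ limits of finite combinations of the coordinates of $\Psi$. We may approximate one factor at a time, because
$$
\int\|\phi\|_u^2\|\psi\|_u^2\,du\le\sup_u\|\psi\|_u^2\;E|\phi|^2 .
$$
So the maximum is approached by operators that come from vectors $c$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Let $s=1$. By Section A.4, $H^0$ is selected with probability tending to one. By Lemma 3(ii) and (A.1), $\Omega_n-(n/n_1)\Omega$ is negligible. Then (A.2) and Lemma 3(iii) give $\Sigma_n(t)^{-1}\to\mathcal I_1$ for $t=1$ and $t=1/2$. The limit is positive definite because $D$ is injective. Lemma 2 now gives the result for $\hat\theta$.

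Let $s<1$. The matrix $\mathcal I_s$ is positive definite by (C5) and $\int_{\mathcal U}A>0$. By (A.13), $D^\circ$ is injective. Let $c_0>0$ be its least singular value.

Fix $c>0$. By (A.12) and Lemma 5, uniformly over the scales reached with $nh^{2s+1}\ge c$,
$$
h\hat\varsigma_h\sim c_0h^{2s},\qquad\hat E_h\sim c_1h^{2s}(\log n)^{2-2s}.
$$
Such a scale is therefore accepted if $c_0nh^{2s+1}\ge2$, and rejected if $c_0nh^{2s+1}\le1/2$. Since $1/4<s<1$, we have
$$
n^{-2/3}\ll n^{-1/(2s+1)}\ll n^{-1/3}/\ell .
$$
Hence, with probability tending to one, a scale $h$ is selected for which $\tau=n_1h^{2s+1}$ and $c_n=n_1h^2\varsigma$ lie in a fixed compact subset of $(0,\infty)$.

By Lemma 4(iii), replacing $\tilde\theta$ by $\theta_0$ changes $h^{-s}\bar H^h$ and $h^{1/2}H^h$ by $\lesssim h^{1/2}$ in $L^2$. So (A.1) and Lemma 5 give, up to negligible terms,
$$
c_nD_n=\tau D^\circ,\qquad c_n^2\Omega_n=4\tau\Omega^{(1)}+2\Omega^{(2)}.
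$$
By (A.13) and Dini's theorem, the convergence in (A.2) is uniform for $\tau$ in compact subsets of $(0,\infty)$. Thus
$$
\Sigma_n(t)^{-1}=\tau^{3/(2s+1)}\mathcal I_s+o(1),\qquad t=1,\ \tfrac12 .
$$
Since $\delta^2=h^3=(\tau/n_1)^{3/(2s+1)}$, Lemma 2 gives
$$
n^{3/(2s+1)}\hat\Sigma\xrightarrow{P}\mathcal I_s^{-1},\qquad\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{D}N(0,I).
$$
In both cases the delta method gives the theorem, and the continuous mapping theorem gives the corollary. ∎

### A.7 Proof of Theorem 3

**Part (i).** Since $\int\zeta^2(\rho-\rho_1)<\infty$,
$$
E\{G(u+t)-G(u)\}^2=t^{2s}+O(t^2).
$$
By Kolmogorov's criterion, $G$ is almost surely locally Hölder continuous.

Let $Q=\int_x^ya^2(u)\{G(u+t)-G(u)\}^2du$, with $x,y$ in a bounded interval. For some $\epsilon>0$, Plancherel's identity gives
$$
\operatorname{var}Q\le C\int\min(1,t^4\zeta^4)\rho_1^2\,d\zeta\le Ct^{4s+4\epsilon}.
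$$
Each $L^k$ norm of a centred Gaussian quadratic form is at most $C_k$ times its $L^2$ norm. Hence $\Pr(|Q-EQ|>t^{2s+\epsilon})=O(t^k)$ for every $k$.

For $2^{-l-1}\le t\le2^{-l}$, take a net in $(x,y,t)$ of mesh $2^{-Cl}$, with $C$ large. The Borel–Cantelli lemma controls $Q$ on the nets, and Hölder continuity extends the bound to all $(x,y,t)$. Finally,
$$
g(u+t)-g(u)=a(u)\{G(u+t)-G(u)\}+O(t),
$$
and the last term changes the integral by $O(t^{1+s})$. This proves (3.1).

**Part (ii).** Put $h=n^{-1/(2s+1)}$, and let $c(\cdot)$ be the covariance function of $G$. Since $s>1/4$, $c$ is absolutely continuous with $c'\in L^2$.

Index the $nm$ observations by $\alpha,\alpha'$. Integrate out $G$ and condition on the covariates. The responses are then $N(0,\mathbf C_\theta+\mathbf V)$, where $\mathbf V=I_n\otimes V$ and $\mathbf C_\theta$ is the covariance of $\mathbf g=(g\{U_\alpha(\theta)\})_\alpha$. The density is absolutely continuous along every line in $\theta$.

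Let $I_n(\theta,b)$ be the Fisher information in direction $b$, averaged over the covariates. We claim that, whenever $\theta_n\to\theta$,
$$
\limsup_n h^3I_n(\theta_n,b)\le b^\top\mathcal I_s(\theta)b. \tag{A.19}
$$

*A variational bound.* Given the covariates, the information equals
$$
\sup_{\mathbf S=\mathbf S^\top}\frac{\{\operatorname{tr}(\mathbf S\dot{\mathbf C})\}^2}{2\operatorname{tr}[\{\mathbf S(\mathbf C+\mathbf V)\}^2]},
$$
where the dot denotes the derivative in direction $b$. Its square root is a seminorm in $\dot{\mathbf C}$. The denominator is at least $4\operatorname{tr}(\mathbf{SCSV})+2\operatorname{tr}(\mathbf{SVSV})$.

Suppose that $\dot{\mathbf C}=E_G(\mathbf y\mathbf g^\top+\mathbf g\mathbf y^\top)+\mathbf R$ for some random vector $\mathbf y$, where $E_G$ averages over $G$. By the Cauchy–Schwarz inequality, the information is at most
$$
E_G(\mathbf y^\top\mathbf V^{-1}\mathbf y)+\tfrac12\operatorname{tr}\{(\mathbf V^{-1}\mathbf R)^2\}. \tag{A.20}
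$$

*Two small components.* Write $U_\alpha=U_\alpha(\theta_n)$ and $a_\alpha=a(U_\alpha)$. Fix $\mu\in C_c^\infty$, and put $\tilde z_\alpha=b^\top Z_\alpha-\mu(U_\alpha)$.

The part of $\dot{\mathbf C}$ that comes from differentiating $a$ has the above form, with $\mathbf R=0$ and $\mathbf y_\alpha=b^\top Z_\alpha a'(U_\alpha)G(U_\alpha)$. Its squared seminorm is $O(n)$.

The same holds for the part with entries $a_\alpha a_{\alpha'}\{\mu(U_\alpha)-\mu(U_{\alpha'})\}c'(U_\alpha-U_{\alpha'})$. To see this, note that $tc'(t)$ has Fourier transform $-(\zeta\rho_1)'=O(\rho_1)$. It therefore belongs to $H^{s+1/2}$, the reproducing kernel space of $G$. The divided differences of $\mu$ are uniformly bounded multipliers of this space. So there are Gaussian variables $y(u)$, of bounded variance, with
$$
E\,y(u_1)G(u_2)=\tfrac12\{\mu(u_1)-\mu(u_2)\}c'(u_1-u_2).
$$
Take $\mathbf y_\alpha=a_\alpha y(U_\alpha)$ and $\mathbf R=0$.

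Since $nh^3\to0$, both parts can be ignored in (A.19). What remains has zero diagonal and entries $a_\alpha a_{\alpha'}(\tilde z_\alpha-\tilde z_{\alpha'})c'(U_\alpha-U_{\alpha'})$.

*The main component.* Let $\phi(u,\zeta)\in[0,1]$ be even in $\zeta$ and a step function in $u$ with finitely many steps. Require $\phi=1$ for small $|\zeta|$ and $\phi=0$ for large $|\zeta|$. Let $G^\phi(u)$ be the value at $u$ of $G$ passed through the filter $i\zeta\,\phi(u,h\zeta)$. In (A.20), take $\mathbf y_\alpha=\tilde z_\alpha a_\alpha G^\phi(U_\alpha)$.

Put $\rho_h(\zeta)=\rho(\sqrt{h^2+\zeta^2})$, which increases to $\rho$ as $h\downarrow0$. Then
$$
nh^3E\,G^\phi(u_1)G^\phi(u_2)=\frac1{2\pi}\int\zeta^2\phi(u_1,\zeta)\phi(u_2,\zeta)\rho_h(\zeta)\,e^{i\zeta(u_1-u_2)/h}\,d\zeta .
$$
This is bounded. For $u_1\ne u_2$ it tends to zero, by the Riemann–Lebesgue lemma. So only the diagonal of $V^{-1}$ contributes in the limit, and $h^3$ times the expected first term of (A.20) tends to
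$$
\frac1{2\pi}\iint\zeta^2\,\varpi\bar fA\rho\;\phi^2\,E(\tilde z^2\mid u)\,du\,d\zeta . \tag{A.21}
$$
Here the conditional mean is pooled over visits.

The remainder has zero diagonal and entries
$$
\mathbf R_{\alpha\alpha'}=h^{2s-1}a_\alpha a_{\alpha'}\Big\{\tilde z_\alpha\,k^h\Big(U_\alpha,\frac{U_\alpha-U_{\alpha'}}h\Big)+\tilde z_{\alpha'}\,k^h\Big(U_{\alpha'},\frac{U_{\alpha'}-U_\alpha}h\Big)\Big\}.
$$
The function $k^h(u,\cdot)$ is odd, with Fourier transform $i\zeta(1-\phi)\rho_h$. It takes finitely many forms as $u$ varies, and each converges in $L^2$ as $h\to0$. By the bounded densities,
$$
E\mathbf R_{\alpha\alpha'}^2\le Ch^{4s-1}\max_u\|k^h(u,\cdot)\|_2^2 .
$$
Since $n^2h^{4s-1}=h^{-3}$, the $n$ within-subject blocks contribute $o(h^{-3})$. The same bound allows us, at an arbitrarily small cost, to replace the $k^h$ by fixed odd, bounded, compactly supported functions.

After this replacement, a product of two distinct entries of a between-subject block has mean $O(h^{4s})$, because the two index differences have a bounded joint density. So only squared entries contribute, each with weight $\varpi^2$. Substitute $u_2=u_1-ht$, and use $E\{(\tilde z_1-\tilde z_2)^2\mid u\}=2b^\top\Xi b$ for two independent observations at index $u$. It follows that $h^3$ times the expected second term of (A.20) tends to
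$$
\frac1{2\pi}\iint\zeta^2(\varpi\bar fA\rho)^2(1-\phi)^2\;b^\top\Xi b\,du\,d\zeta . \tag{A.22}
$$

Now let $\mu$ approach $E(b^\top Z\mid u)$ in $L^2(\bar f)$. Then let $\phi$ approach $\varpi\bar fA\rho/(1+\varpi\bar fA\rho)$. The restrictions on $\phi$ cost arbitrarily little, because $\zeta^2\rho$ is integrable at zero and $\zeta^2\rho^2$ is integrable at infinity. The sum of (A.21) and (A.22) tends to $(2\pi)^{-1}$ times the integral of (A.18), with $\tau=1$ and $v=b$. This proves (A.19).

*From information to risk.* We use the van Trees inequality (Gill and Levit, 1995). Suppose that a density is absolutely continuous in a real parameter $t$, with mean-zero score and information $I(t)$. Let $t$ have density $M^{-1}\cos^2\{\pi t/(2M)\}$ on $[-M,M]$. Then every estimator of $t$ has Bayes mean squared error at least $\{EI(t)+\pi^2/M^2\}^{-1}$.

Assume $v\ne0$, and apply this to the submodel $\theta+h^{3/2}tb$ with $v^\top b=1$. Projecting the estimator of $t$ onto $[-M,M]$ shows that the bound also holds for the loss truncated at $4M^2$. By (A.19), the local Bayes risk for this loss has lower limit at least
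$$
\{b^\top\mathcal I_s(\theta)b+\pi^2/M^2\}^{-1}.
$$

Now draw $\theta$ from the prior, and let $b(\theta)$ be a simple function with $v^\top b(\theta)=1$. Translation is continuous in $L^1$, so the law of $\theta+h^{3/2}tb(\theta)$ converges to the prior in total variation. The loss is bounded. By Fatou's lemma, and then letting $M\to\infty$, the left side of (ii) is at least
$$
E\{b(\theta)^\top\mathcal I_s(\theta)b(\theta)\}^{-1}.
$$
Let $b(\theta)$ tend pointwise to $\mathcal I_s^{-1}v/(v^\top\mathcal I_s^{-1}v)$ and apply Fatou's lemma again. This proves (ii).

**Part (iii).** By (i), Theorem 2 applies for almost every $(g,\theta_0)$. Bounded convergence in $n$, followed by monotone convergence in $M$, gives equality. ∎
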